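\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QF}{\mathrm{QF}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Leb}{Leb}

\title{Calibration of the Bass Local Volatility model\\ to unbounded marginals: the exact linear rate}
\author{Claude}
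\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bass local volatility model is calibrated by a fixed-point iteration, which Acciaio, Marini and Pammer proved to converge linearly for a class of compactly supported marginals. We prove linear convergence under a tail condition that allows both marginals to be unbounded or to share an endpoint. It covers normal, lognormal and power tails. We identify the optimal rate as a squared maximal correlation, and show that the fixed point has Gaussian tails with an explicit variance. Without a tail condition, linear convergence can fail even for smooth irreducible marginals.
\end{abstract}

\section{Introduction}

A local volatility model is of practical use only if it can be fitted quickly to quoted vanilla prices. The Bass local volatility (Bass-LV) model, introduced in \cite{BBHK} and developed into a calibration method by Conze and Henry-Labord\`ere \cite{CH}, is fitted one pair of maturities at a time. Given two risk-neutral marginals in convex order, $\mu\preceq_c\nu$, one looks for a martingale
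\begin{equation}\label{eq:bass}
M_t=\EE[f(B_1)\mid B_t],\qquad M_0\sim\mu,\quad M_1\sim\nu,
\end{equation}
where $f$ is non-decreasing and $(B_t)$ is a Brownian motion with an unknown initial law. The cumulative distribution function (CDF) of that law is a fixed point of
\[
\A F:=F_\mu\circ\big(\phi*(Q_\nu\circ(\phi*F))\big),
\]
and it is computed by iterating $\A$. Here $\phi$ and $\Phi$ are the standard normal density and CDF, and $F_\rho$, $Q_\rho$ are the CDF and the quantile function of a law $\rho$.

Acciaio, Marini and Pammer \cite[Theorem 1.4]{AMP} proved that the iterates converge linearly in the $\infty$-Wasserstein distance. They assume that $\nu$ lives on a compact interval, on which it has a density bounded away from zero, that $\mu$ is supported in the interior of this interval, and that the pair is irreducible. This excludes the marginals of the Bachelier and Black--Scholes models. Truncation does not repair this, since the rate obtained in \cite{AMP} depends on a uniform bound for the iterates.

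In this paper we treat such marginals directly and determine the rate. Let $I$ be the interior of the convex hull of $\supp\nu$. We use irreducibility in the form given in \cite{BJ}.

\begin{definition}[Irreducibility]
A pair $\mu\preceq_c\nu$ is irreducible if $\mu(I)=1$ and $\int(x-y)^+\mu(dx)<\int(x-y)^+\nu(dx)$ for all $y\in I$.
\end{definition}

\begin{definition}[Avoided and regular ends]
The right end of $I$ is avoided if $\sup\supp\mu<\sup I$. It is regular, with indices $\xi\in(-\infty,1)$ and $\theta\in[0,1]$, if it is not avoided and
\begin{equation}\label{eq:regular}
Q_\nu(1-\tfrac u2)-Q_\nu(1-u)=u^{-\xi+o(1)}\ \text{ as }u\downarrow0,
\qquad
\lim_{y\uparrow\sup I}\frac{\log(1-F_\nu(y))}{\log(1-F_\mu(y))}=\theta .
\end{equation}
The same notions for the left end are defined by reflecting $\mu$ and $\nu$.
\end{definition}

Thus $\xi$ is a logarithmic version of the extreme value index of $\nu$, and $\theta<1$ says that the tail of $\mu$ is lighter than that of $\nu$ by a power. A regular end may be finite or infinite.

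\begin{assumption}\label{ass}
The marginals satisfy:
\begin{enumerate}[label=(A\arabic*)]
\item $(\mu,\nu)$ is irreducible, and $\nu$ has a finite moment of some order $p>1$;
\item each end of $I$ is avoided, or is regular with $\theta<1$.
\end{enumerate}
\end{assumption}

Let $\bar\theta$ be the largest index $\theta$ of a regular end, with $\bar\theta=0$ if there is none. Errors are measured against the weight $V:=V_++V_-$ on $(0,1)$. Here $V_+:=0$ if the right end is avoided and $V_+:=(\Phi^{-1})^+$ otherwise. Likewise $V_-:=0$ if the left end is avoided and $V_-:=(\Phi^{-1})^-$ otherwise.

To describe the rate, let $F^*$ be a fixed point with quantile function $Q^*$, and put $R^*:=(\phi*F^*)^{-1}\circ F_\nu$. Let $(\mathsf U,\mathsf Y)$ be a random point of $(0,1)\times I$ with density proportional to $\phi(Q^*(u)-R^*(y))$. Its squared maximal correlation is
\begin{equation}\label{eq:lambda}
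\lambda:=\sup\big\{\Var\big(\EE[h(\mathsf U)\mid\mathsf Y]\big):\ \Var(h(\mathsf U))=1\big\}\in[0,1].
\end{equation}
By Lemma~\ref{lem:basic}, this is well defined under (A1) and does not depend on the choice of $F^*$. We call a CDF sub-Gaussian if its quantile function is bounded in absolute value by a multiple of $1+|\Phi^{-1}|$. Our first main result is the following.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, let $F$ be sub-Gaussian and let $Q_k$ be the quantile function of $\A^kF$. Then $\A^kF$ converges to a fixed point $F^*$, fixed points are unique up to translation, and $\lambda<1$. Moreover:
\begin{enumerate}
\item {\rm Uniform linear convergence:} For every $q>\max(\lambda,\bar\theta)$ there is $C$ such that
\begin{equation}\label{eq:main}
|Q_k(u)-Q^*(u)|\le Cq^k\,(1+V(u))\qquad\text{for all }u\in(0,1),\ k\ge1 .
\end{equation}
\item {\rm Wasserstein and calibration errors:} Let $\mu_k$ be the initial law of the martingale $\EE[f(B_1)\mid B_t]$ in which $B_0$ has CDF $\A^kF$ and $f$ is non-decreasing with $f(B_1)\sim\nu$. For every $q>\lambda$ and $r\in[1,\infty)$,
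\[
\W_r(\A^kF,F^*)+\W_1(\mu_k,\mu)=O(q^k).
\]
\item {\rm Gaussian tails:} At a regular end with indices $(\xi,\theta)$,
\[
\frac{Q^*(u)}{\Phi^{-1}(u)}\longrightarrow\sqrt{\frac{\theta(1-\xi)}{1-\theta}} .
\]
\end{enumerate}
\end{theorem}

Our second main result shows that neither the rates nor the condition $\theta<1$ can be improved. Write $\mathcal L^*$ for the set of fixed points.

\begin{theorem}\label{thm:sharp}
Assume {\rm(A1)} and $\mathcal L^*\ne\emptyset$, and let $F$ be the CDF of a point mass.
\begin{enumerate}
\item {\rm Optimality of $\lambda$:} We have $\liminf_k\W_1(\A^kF,\mathcal L^*)^{1/k}\ge\lambda$.
\item {\rm Optimality of $\bar\theta$:} If an end is regular with index $\theta\in[0,1]$ and \eqref{eq:main} holds with some $q<1$, then $\theta\le q$.
\item {\rm Failure of linear convergence:} There is such a pair $(\mu,\nu)$, with smooth positive densities and two regular ends with $\theta=1$, for which $\lambda=1$.
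\end{enumerate}
\end{theorem}

In particular, under Assumption~\ref{ass} the iteration started from a point mass satisfies
\[
\lim_{k\to\infty}\W_r(\A^kF,F^*)^{1/k}=\lambda\qquad\text{for all }r\in[1,\infty).
\]
For Black--Scholes marginals with maturities $t_1<t_2$ one has $\lambda=\bar\theta=t_1/t_2$; see Section~\ref{sec:examples}. Both theorems are proved in Section~\ref{sec:proofs}.

\begin{remark}[Compact support]
If both ends are avoided, then $V=0$, $\bar\theta=0$, and $\A F$ has compact support for every CDF $F$. Hence $\W_\infty(\A^kF,F^*)=O(q^k)$ for every $F$ and every $q>\lambda$. This case contains the setting of \cite{AMP} and gives the optimal rate there. It also allows $\nu$ to be unbounded and to have atoms or gaps.
\end{remark}

\begin{remark}[The critical case]
For pairs satisfying (A1) whose ends are avoided or regular, the two theorems show that \eqref{eq:main} holds with some $q<1$ for all sub-Gaussian $F$ if and only if $\bar\theta<1$. We do not determine which pairs with $\bar\theta=1$ still converge linearly in the weaker distances $\W_r$.
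\end{remark}

\paragraph{Other related literature.}
Bass martingales are studied in \cite{BBHK,BBST,BST}, and the known convergence results are reviewed in Section~\ref{sec:known}. For the classical Sinkhorn algorithm, linear convergence on unbounded spaces is proved in \cite{CDG,Ec,ADM}. The last of these works uses drift and minorization conditions, as we do. The formula for $\lambda$ is the analogue of the asymptotic rate of matrix scaling, which is a squared second singular value \cite{Kn}.

\paragraph{Outline of the paper.}
Section~\ref{sec:state} places the results in context and explains the method. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:examples} applies the theorems to standard marginals. Two general estimates are collected in the appendix.

\paragraph{Notations.}
\begin{itemize}
\item $\QF$ is the set of non-decreasing functions $(0,1)\to\RR$. Quantile functions are taken left-continuous. We write $\bar F:=1-F$ and $\bar u:=\min(u,1-u)$.
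\item $\W_r$ is the $r$-Wasserstein distance, that is, the $L^r(0,1)$-distance of quantile functions.
\item $U$ is uniform on $(0,1)$, and $N$ is standard normal and independent of $U$.
\item $\|h\|_{(\kappa)}:=\sup|h|/(1+V)^\kappa$ for $\kappa\ge1$, and $[h]:=\inf_{c\in\RR}\|h-c\|_{(1)}$.
\item For functions on an interval, $f\preceq g$ means that $g-f$ is non-decreasing.
\item $Q\in\QF$ has \emph{slope} $s\in[0,\infty)$ at the right (left) end if $Q(u)/\Phi^{-1}(u)\to s$ as $u\to1$ ($u\to0$). We put $\zeta:=\Phi^{-1}\circ F_\nu$ on $I$.
\item $C$ denotes a finite constant that may change from line to line.
\end{itemize}

\section{State of the art and connections}\label{sec:state}

\subsection{Known convergence results}\label{sec:known}

Hasenbichler, Joseph, Loeper, Ob\l\'oj and Pammer \cite{HJLOP} extend the iteration to any dimension. They show by a descent argument that it produces a Bass potential for marginals with moments of order $p>1$. That result is qualitative. Acciaio and Marini \cite[Theorem 1.4]{AM} replace the Gaussian by a general reference law. They prove $\W_\infty$-convergence for compactly supported marginals with both ends avoided, and a linear rate under further regularity. Marini \cite{Ma} treats state-dependent reference laws, again for compact supports.

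A different scheme, the gradient flow of the Bass functional, converges exponentially from bounded initial states; see \cite[Theorem 1.9]{BPS} for the line and \cite[Theorem 18.9]{Er} for higher dimensions. These rate results concern bounded fixed points. By Theorem~\ref{thm:conv}(iii), the fixed point is unbounded as soon as $\bar\theta>0$.

\subsection{Connections with Markov chains}

The key observation of \cite{AMP} is that, on quantile functions, the derivative of $\A$ is a Markov kernel. Under their assumptions its density is bounded above and below. At a fixed point this kernel is
\begin{equation}\label{eq:Pstar}
P_*h(\mathsf U)=\EE\big[\EE[h(\mathsf U)\mid\mathsf Y]\mid\mathsf U\big],
\end{equation}
the two-component Gibbs sampler of $(\mathsf U,\mathsf Y)$; compare \cite{LWK}. Let $m$ be the law of $\mathsf U$. By \eqref{eq:Pstar}, $P_*$ is self-adjoint and positive semidefinite on $L^2(m)$, and its norm on centred functions is $\lambda$.

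For unbounded iterates the density bounds fail. We replace them by a drift condition and use Harris' theorem in the form of Hairer and Mattingly \cite{HM}. The main work is to verify this condition uniformly along the nonlinear iteration. We show that one step acts on the slope at a regular end by
\[
s^2\longmapsto\theta\,(s^2+1-\xi).
\]
A maximum principle then confines the iterates between two barriers with almost equal slopes, and between such barriers the drift factor is close to $\bar\theta$. The exact rate follows from a perturbation argument with two norms, of the kind used in \cite{KL}.

\section{Analysis of the fixed-point iteration}\label{sec:analysis}

Throughout this section we assume (A1) and fix $\beta\in(1/p,1)$. Statements about the left end follow from those about the right end by reflection.

\subsection{Basic properties}

For $Q\in\QF$ let $H_Q(z):=\int_0^1\Phi(z-Q(v))\,dv$ be the CDF of $Q(U)+N$, and define
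\[
R_Q:=H_Q^{-1}\circ F_\nu\ \text{ on }I,\qquad T_Q:=Q_\nu\circ H_Q,\qquad S_Q:=\phi*T_Q,\qquad \G Q:=S_Q^{-1}\circ Q_\mu .
\]
The operator $\G$ and part (iii) below are taken from \cite{AMP}.

\begin{lemma}\label{lem:basic}
Let $Q\in\QF$, and let $F$ be the CDF of $Q(U)$.
\begin{enumerate}
\item $S_Q$ is an increasing $C^1$ bijection from $\RR$ to $I$, and for every $x\in I$,
\begin{equation}\label{eq:S}
S_Q(z)=x+\int_I\big(\Phi(z-R_Q(y))-1_{\{y<x\}}\big)\,dy,\qquad S_Q'(z)=\int_I\phi(z-R_Q(y))\,dy .
\end{equation}
The quantile function of $\A F$ is $\G Q$.
\item For every $L$ there is $C$, independent of $Q$, such that $|S_Q(z)|+S_Q'(z)\le C\bar u^{-\beta}$ whenever $|z-Q(u)|\le L$.
\item The maps $Q\mapsto R_Q$ and $\G$ preserve the pointwise order and commute with the addition of constants. In particular they are non-expansive in the supremum norm.
\item Any two fixed points of $\G$ differ by a constant.
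\end{enumerate}
\end{lemma}

\begin{proof}
Put $w:=\min(F_\nu,\bar F_\nu)$. By Markov's inequality, $\int_Iw^\beta\,dy<\infty$. The function $p_Q(u,y):=\Phi(Q(u)-R_Q(y))$ is non-decreasing in $u$ and has $du$-integral $\bar F_\nu(y)$. Hence $(1-u)p_Q\le\bar F_\nu(y)$ and $u(1-p_Q)\le F_\nu(y)$, so that
\begin{equation}\label{eq:point}
\Phi(-|Q(u)-R_Q(y)|)\le\big|p_Q(u,y)-1_{\{F_\nu(y)<1/2\}}\big|\le\big(w(y)/\bar u\big)^\beta .
\end{equation}
Also $\phi(t+s)\le C\,\Phi(-|t|)^\beta$ for all $t\in\RR$ and $|s|\le L$. Therefore the first integral in \eqref{eq:S} converges absolutely, its derivative is the second integral, which is continuous in $z$, and both obey the bound in (ii).

For $y\in I$ we have $T_Q(z)>y$ if and only if $z>R_Q(y)$. Thus $\PP(T_Q(z+N)>y)=\Phi(z-R_Q(y))$, which proves \eqref{eq:S}. The range of $S_Q$ is $I$ by monotone convergence. Since $Q_\mu$ takes values in $I$, we have $\A F(z)\ge u$ if and only if $z\ge\G Q(u)$. This proves (i) and (ii). Part (iii) follows from the definition of $R_Q$ and from \eqref{eq:S}.

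Let $Q,Q'$ be fixed points. By \eqref{eq:point}, $p_Q-p_{Q'}$ is integrable, and its integrals in $u$ and in $y$ both vanish. Hence
\[
\iint(p_Q-p_{Q'})\,\big(\arctan(Q-Q')(u)-\arctan(R_Q-R_{Q'})(y)\big)\,du\,dy=0 .
\]
The two factors have the same sign. So $(Q-Q')(u)=(R_Q-R_{Q'})(y)$ for almost all $(u,y)$, and (iv) follows by left-continuity.
\end{proof}

By (i) and (ii), the density used in \eqref{eq:lambda} is integrable. The law $m$ has density proportional to $S'_{Q^*}(Q^*(u))$, which is at most $C\bar u^{-\beta}$ and is locally bounded away from zero.

The next lemma is needed only for the lower bound. Its assertion about $R_Q$ is the classical fact that convolution with a log-concave density preserves the dispersive order \cite{LT}.

\begin{lemma}\label{lem:disp}
If $Q,Q'\in\QF$ and $Q\preceq Q'$, then $R_Q\preceq R_{Q'}$ and $\G Q\preceq\G Q'$.
\end{lemma}

\begin{proof}
We apply the same argument first to $(f,f',H,H')=(Q,Q',H_Q,H_{Q'})$ and then to $(R_Q,R_{Q'},S_Q,S_{Q'})$. In both cases $f\preceq f'$, and it suffices to show that $H^{-1}\preceq H'^{-1}$.

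Let $z_1\le z_2$ and choose $c$ with $H'(z_1+c)=H(z_1)$. The function $h:=f'-f-c$ is non-decreasing, and
\[
\Psi(z):=H(z)-H'(z+c)=\int\Big(\int_{f(x)}^{f(x)+h(x)}\phi(z-s)\,ds\Big)dx
\]
converges absolutely and vanishes at $z_1$. We must show $\Psi(z_2)\ge0$. If $h$ does not take both signs, it vanishes almost everywhere and we are done. Otherwise there is $s_0$ with $f\le s_0$ on $\{h<0\}$ and $f\ge s_0$ on $\{h>0\}$. Negative contributions to $\Psi$ then come from $s\le s_0$, and positive ones from $s\ge s_0$. As $\phi(z_2-s)/\phi(z_1-s)$ is non-decreasing in $s$,
\[
\Psi(z_2)\ge\frac{\phi(z_2-s_0)}{\phi(z_1-s_0)}\,\Psi(z_1)=0 .\qedhere
\]
\end{proof}

For a sequence of iterates $Q_k=\G^kQ_0$ we write
\[
\tilde Q_k:=Q_k-Q_k(\tfrac12),\qquad c_k:=Q_{k+1}(\tfrac12)-Q_k(\tfrac12),\qquad\text{so that}\quad\G\tilde Q_k=\tilde Q_{k+1}+c_k .
\]
Local bounds follow from the fact, due to \cite{HJLOP}, that the iteration is a descent method. We include the short argument, phrased for the Bass functional of \cite{BST}.

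\begin{lemma}\label{lem:local}
Suppose that every $Q_k$ lies in $L^r(0,1)$ for all $r<\infty$. Then $\inf_k\tilde Q_k$ and $\sup_k\tilde Q_k$ belong to $\QF$, and $(c_k)$ is bounded.
\end{lemma}

\begin{proof}
Put $X:=Q_\mu(U)$, $Z_k:=Q_k(U)+N$, $Y_k:=T_{Q_k}(Z_k)\sim\nu$ and
\[
\mathcal V_k:=\EE[Z_kY_k]-\EE[Q_k(U)X],
\]
which is finite by H\"older's inequality. Fix $k$, let $v(z):=\int_0^zT_{Q_k}$, and let $v^*$ be its convex conjugate. Since $T_{Q_k}(0)Z_k\le v(Z_k)\le Z_kY_k$ and $Z_kY_k=v(Z_k)+v^*(Y_k)$, both $v(Z_k)$ and $v^*(Y_k)$ are integrable. The convex function $z\mapsto(\phi*v)(z)-zX$ has derivative $S_{Q_k}(z)-X$, so it is minimal at $Q_{k+1}(U)$. By Fenchel's inequality,
\[
\mathcal V_{k+1}\le\EE[v(Z_{k+1})-Q_{k+1}(U)X]+\int v^*d\nu\le\EE[v(Z_k)-Q_k(U)X]+\int v^*d\nu=\mathcal V_k .
\]
The pair $(Z_k,Y_k)$ is comonotone, so $\EE[Z_kY_k]\ge\EE[Z_kQ_\nu(U)]$. With $D(u):=\int_u^1(Q_\nu-Q_\mu)$, Fubini's theorem gives
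\[
\mathcal V_0\ge\mathcal V_k\ge\int_0^1Q_k\,(Q_\nu-Q_\mu)\,du=\int D\,dQ_k .
\]

The continuous function $D$ is positive on $(0,1)$. Indeed, let $y:=Q_\nu(u)$. If $y\in I$, then $D(u)\ge\int(x-y)^+(\nu-\mu)(dx)>0$. If $y=\sup I$, then $Q_\nu>Q_\mu$ on $(u,1)$. If $y=\inf I$, then $D(u)=\int_0^u(Q_\mu-Q_\nu)>0$. Hence the increments of $Q_k$ over each compact interval are bounded in $k$, which is the first claim. The second follows from $c_k=\G\tilde Q_k(\frac12)$ and Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Tail behaviour}

Near an avoided end, $\G Q$ is bounded for every $Q\in\QF$, because $Q_\mu$ stays in a compact subset of $I$ there. At a regular end we have the following formula.

\begin{lemma}\label{lem:slope}
Let the right end be regular with indices $(\xi,\theta)$, where $\theta\in[0,1]$. Then
\begin{equation}\label{eq:cells}
\Leb\{n\le\zeta<n+1\}=\exp\big(\xi n^2/2+o(n^2)\big)\qquad\text{as }n\to\infty .
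\end{equation}
If $Q\in\QF$ has slope $s$ at this end, then $R_Q(y)/\zeta(y)\to\sqrt{1+s^2}$ as $y\uparrow\sup I$, and $\G Q$ has slope
\[
\tau(s):=\sqrt{\theta\,(s^2+1-\xi)} .
\]
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:cells} is $Q_\nu(\Phi(n+1))-Q_\nu(\Phi(n))$. For large $n$, the interval $[\Phi(n),\Phi(n+1)]$ contains one, and is covered by $O(n)$, intervals of the form $[1-u,1-u/2]$ with $\log u=-n^2/2+O(n)$. So \eqref{eq:regular} gives \eqref{eq:cells}.

The increments in \eqref{eq:regular} are positive for small $u$. Hence $\nu$ has no atom at $\sup I$, and $\bar F_\nu(y-)\le2\bar F_\nu(y)$ for $y$ near $\sup I$. For $x=Q_\mu(u)$ we have $\bar F_\mu(x)\le1-u\le\bar F_\mu(x-)$. The limit in \eqref{eq:regular} therefore gives $\log\bar F_\nu(Q_\mu(u))/\log(1-u)\to\theta$, that is,
\begin{equation}\label{eq:ratio}
\zeta(Q_\mu(u))/\Phi^{-1}(u)\to\sqrt\theta\qquad\text{as }u\to1 .
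\end{equation}

Put $\sigma:=\sqrt{1+s^2}$ and $N':=\Phi^{-1}(U)$. For each $\eps>0$ we have $Q(U)\le(s+\eps)(N')^++C$, and $Q(U)\ge(s-\eps)^+N'-C$ on $\{N'\ge0\}$. Gaussian tail estimates yield $\log(1-H_Q(z))\sim-z^2/(2\sigma^2)$ as $z\to\infty$. This means that $R_Q/\zeta\to\sigma$.

In view of \eqref{eq:ratio}, it remains to prove that
\begin{equation}\label{eq:Stail}
\zeta(S_Q(z))/z\to c_*:=(\sigma^2-\xi)^{-1/2}\qquad\text{as }z\to\infty .
\end{equation}
Fix $c>0$ and use \eqref{eq:S} with $x=Q_\nu(\Phi(cz))$, which lies in $I$ for large $z$:
\begin{equation}\label{eq:balance}
S_Q(z)-Q_\nu(\Phi(cz))=\int_{\{\zeta\ge cz\}}\Phi(z-R_Q)\,dy-\int_{\{\zeta<cz\}}\Phi(R_Q-z)\,dy .
\end{equation}
Define
\[
e_1(t):=\xi t^2-\big((\sigma t-1)^+\big)^2,\qquad e_2(t):=\xi t^2-\big((1-\sigma t)^+\big)^2 .
\]
On the cell $\{n\le\zeta<n+1\}$ we have $R_Q=\sigma n+o(n)$. Moreover $\log\Phi(t)=-(t^-)^2/2+O(1+|t|)$. By \eqref{eq:cells}, for $n$ at least some $n_0$, the two integrands in \eqref{eq:balance} have integrals
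\[
\exp\big(\tfrac12z^2e_i(n/z)+o(n^2+z^2)\big),\qquad i=1,2,
\]
over this cell. On $\{\zeta<n_0\}$ the function $R_Q$ has an upper bound $M$, and $\Phi(R_Q-z)\le e^{-(z-M)^2/2}\Phi(R_Q-M)$ for $z\ge M$. So this set contributes at most $\exp(\frac12z^2e_2(0)+o(z^2))$ to the second integral. Since $\sigma^2>\xi$, the function $e_1$ tends to $-\infty$ quadratically. Summing over cells, the two integrals in \eqref{eq:balance} equal $\exp(\frac12z^2(E_i+o(1)))$, where
\[
E_1:=\max_{t\ge c}e_1(t),\qquad E_2:=\max_{0\le t\le c}e_2(t).
\]

The parabola $\xi t^2-(\sigma t-1)^2$ has its maximum $\xi c_*^2$ at $t=\sigma c_*^2$, and $c_*$ is the geometric mean of $\sigma c_*^2$ and $1/\sigma$. For $c$ close to $c_*$ we therefore obtain
\[
(E_1,E_2)=\begin{cases}(\xi c_*^2,\ \xi c^2)&\text{if }\xi>0,\\ (\xi c^2,\ \xi c_*^2)&\text{if }\xi<0,\\ (e_1(c),\ e_2(c))&\text{if }\xi=0 .\end{cases}
\]
In each case $E_1-E_2$ has the sign of $c_*-c$. For large $z$, \eqref{eq:balance} thus gives $\zeta(S_Q(z))\ge cz$ if $c<c_*$, and $\zeta(S_Q(z))<cz$ if $c>c_*$. This proves \eqref{eq:Stail}.
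\end{proof}

Under Assumption~\ref{ass}, let $s_+$ and $s_-$ be the values of $\sqrt{\theta(1-\xi)/(1-\theta)}$ at the right and left end, with $s_\pm:=0$ at an avoided end. At a regular end,
\begin{equation}\label{eq:tau}
\tau(s)^2-s_\pm^2=\theta\,(s^2-s_\pm^2).
\end{equation}

\begin{definition}
An $\eta$-window is a set $\{Q\in\QF:\underline Q\le Q\le\overline Q\}$, where $\underline Q,\overline Q\in\QF$ are bounded near each avoided end and have slopes within $\eta$ of $s_\pm$ at each regular end.
\end{definition}

Lemma~\ref{lem:slope} concerns a single step, and its error terms depend on $Q$. The next lemma provides bounds that are uniform in $k$.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{ass}, let $|Q_0|\le C(1+|\Phi^{-1}|)$. Then $\|Q_k\|_{(1)}<\infty$ for $k\ge1$. For every $\eta>0$, some $\eta$-window contains $\tilde Q_k$ for all large $k$.
\end{lemma}

\begin{proof}
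We have $Q_k\le\G^k\hat Q$ with $\hat Q:=C(1+(\Phi^{-1})^+)$. For $k\ge1$ the function $\G^k\hat Q$ is bounded near avoided ends. At regular ends it has slopes, and these tend to $s_\pm$ as $k\to\infty$ by Lemma~\ref{lem:slope} and \eqref{eq:tau}. Together with the symmetric lower bound, this gives the first claim. Lemma~\ref{lem:local} now shows that $\check Q:=\sup_k\tilde Q_k\in\QF$ and $\bar c:=\sup_k|c_k|<\infty$.

Put
\[
g:=(s_++\eta)V_+-(s_--\eta)^+V_-\in\QF,\qquad M_k:=\sup(\tilde Q_k-g).
\]
The comparison with $\G^k\hat Q$ shows that $M_{k_0}<\infty$ for some $k_0$. At every end where $g$ is unbounded, $\G g-g\to-\infty$, again by Lemma~\ref{lem:slope} and \eqref{eq:tau}. Let $E\subset(0,1)$ be a union of neighbourhoods of these ends on which $\G g\le g-\bar c$. On $E$,
\[
\tilde Q_{k+1}=\G\tilde Q_k-c_k\le\G g+M_k+\bar c\le g+M_k .
\]
Off $E$, the function $g$ is bounded and $\tilde Q_{k+1}\le\G\check Q+\bar c$. The last function is bounded above off $E$, because the complement of $E$ extends to $1$ only if the right end is avoided.

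Thus $M_{k+1}\le\max(M_k,C)$ for $k\ge k_0$, and we can take $\overline Q:=g+\max(M_{k_0},C)$. The lower barrier is obtained by reflection.
\end{proof}

\subsection{Regularity}

We represent differences of values of $\G$ by Markov kernels. This plays the role of the Fr\'echet derivative in \cite{AMP}, and it requires no smoothness of $\nu$.

Given $Q^0,Q^1\in\QF$ and $t\in[0,1]$, put
\[
Q^t:=(1-t)Q^0+tQ^1,\qquad R^t:=(1-t)R_{Q^0}+tR_{Q^1},\qquad G^t:=(1-t)\G Q^0+t\G Q^1 .
\]
Define Markov kernels by normalizing
\[
K(u,dy)\propto\int_0^1\phi(G^t(u)-R^t(y))\,dt\,dy,\qquad K'(y,dv)\propto\int_0^1\phi(R^t(y)-Q^t(v))\,dt\,dv,
\]
and set $P[Q^0,Q^1]:=KK'$. To see that $K$ is well defined, note that $\phi(x)\le C(\Phi(x+1)-\Phi(x-1))$. If $\underline Q\le Q^0,Q^1\le\overline Q$ with $\underline Q,\overline Q\in\QF$, and $|z|\le L$, then
\begin{equation}\label{eq:dom}
\phi(z-R^t)\le C\big(\Phi(L+1-R_{\underline Q})-\Phi(-L-1-R_{\overline Q})\big),
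\end{equation}
and the right-hand side is integrable over $I$ by \eqref{eq:S}. The kernel $P[Q^0,Q^1]$ does not change if constants are added to $Q^0$ and $Q^1$. At a fixed point, $P[Q^*,Q^*]=P_*$.

\begin{lemma}\label{lem:kernel}
The following statements hold:
\begin{enumerate}
\item If $P=P[Q^0,Q^1]$ and $P|Q^1-Q^0|<\infty$, then $\G Q^1-\G Q^0=P(Q^1-Q^0)$.
\item Let $(Q^{(j)})\subset\QF$ lie between two elements of $\QF$ and converge pointwise to a fixed point $Q^*$. Then $P[Q^*,Q^{(j)}](u,\cdot)\to P_*(u,\cdot)$ in total variation for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integral $\int_0^1\Phi(R^t(y)-Q^t(v))\,dv$ equals $F_\nu(y)$ at $t=0$ and at $t=1$. Subtracting, and applying the fundamental theorem of calculus in $t$, gives $R^1-R^0=K'(Q^1-Q^0)$. In the same way, \eqref{eq:S} and $S_{Q^0}(G^0)=S_{Q^1}(G^1)$ give $G^1-G^0=K(R^1-R^0)$.

(ii) By dominated convergence and strict monotonicity, $H_{Q^{(j)}}$, $R_{Q^{(j)}}$, $S_{Q^{(j)}}$ and $\G Q^{(j)}$ converge pointwise to the corresponding functions for $Q^*$. For $S_{Q^{(j)}}$, the domination in \eqref{eq:S} comes from Lemma~\ref{lem:basic}(iii). By \eqref{eq:dom}, the normalized densities of $K(u,\cdot)$ and $K'(y,\cdot)$ converge pointwise. By Scheff\'e's lemma they converge in total variation, and so does their composition.
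\end{proof}

\begin{proposition}\label{prop:drift}
Under Assumption~\ref{ass}, let $\vartheta\in(\bar\theta,1)$. There is $\eta>0$ such that, in every $\eta$-window, the kernels $P=P[Q^0,Q^1]$ have the following properties, with constants uniform over $Q^0,Q^1$ in the window.
\begin{enumerate}
\item {\rm Drift:} For every $\kappa\ge1$, $(PV^\kappa)^{1/\kappa}\le\vartheta V+C_\kappa$.
\item {\rm Minorization:} For every $L$ there is $\delta>0$ such that $P(u,dv)\ge\delta1_{[1/4,3/4]}(v)\,dv$ whenever $V(u)\le L$.
\item {\rm Smoothing:} For every $\kappa\ge1$ and $\rho>\vartheta^\kappa$ there is $C$ with $\|Ph\|_{(\kappa)}\le\rho\|h\|_{(\kappa)}+C\int_0^1|h|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Minkowski's inequality and symmetry, it suffices to prove the bound with $V_+$ in place of $V$ on both sides, when the right end is regular. Put $s:=s_+$ and $\sigma:=\sqrt{1+s^2}$. The maps $x\mapsto\sqrt{1+x^2}$ and $\tau$ are $1$-Lipschitz. Applying Lemmas~\ref{lem:basic}(iii) and \ref{lem:slope} to $\underline Q$ and $\overline Q$, we find $M$, depending only on the window, such that for all $t\in[0,1]$
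\begin{align*}
|Q^t-s\Phi^{-1}|&\le2\eta\Phi^{-1}+M\ \text{ on }[\tfrac12,1),& (G^t)^+&\le(s+2\eta)V_++M,\\
|R^t-\sigma\zeta|&\le2\eta\zeta+M\ \text{ on }\{\zeta\ge0\},& (R^t)^+&\le(\sigma+2\eta)\zeta^++M .
\end{align*}

Both $K'(y,\cdot)$ and $K(u,\cdot)$ are mixtures over $t$ of measures of the form considered in Lemma~\ref{lem:laplace}. For $K'$ we use that lemma with the coordinate $\Phi^{-1}$, whose index is $-1$, and $f=Q^t$. For $K$ we use it with the coordinate $\zeta$, whose index is $\xi$ by \eqref{eq:cells}, and $f=R^t$. Given $\eps>0$, for small enough $\eta$ this yields
\begin{align*}
(K'V_+^\kappa)^{1/\kappa}&\le\Big(\frac s{\sigma^2}+\eps\Big)(\sigma+2\eta)\,\zeta^++C,\\
\big(K(\zeta^+)^\kappa\big)^{1/\kappa}&\le\Big(\frac\sigma{\sigma^2-\xi}+\eps\Big)(s+2\eta)\,V_++C .
\end{align*}
Combine the two bounds by Minkowski's inequality. As $\eps,\eta\to0$, the resulting coefficient of $V_+$ tends to
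\[
\frac{s^2}{s^2+1-\xi}=\theta<\vartheta .
\]

(ii) On $\{V\le L\}$ the functions $G^t$ are uniformly bounded. The same holds for $R^t$ on any compact interval $Y\subset I$, and for $Q^t$ on $[\frac14,\frac34]$. Hence, for $V(u)\le L$ and $y\in Y$, the normalizing constants of $K(u,\cdot)$ and $K'(y,\cdot)$ are bounded away from zero. They are bounded above by \eqref{eq:dom} and by $\phi\le1$. So the density of $K(u,\cdot)$ is bounded below on $Y$, and that of $K'(y,\cdot)$ on $[\frac14,\frac34]$.

(iii) By (i), $P(1+V)^\kappa\le\rho(1+V)^\kappa$ on $\{V>L\}$ for large $L$. This settles the estimate on that set. Now let $V(u)\le L$ and $\eps>0$. By \eqref{eq:dom} there is a compact interval $Y\subset I$ with $K(u,I\setminus Y)\le\eps$ for all such $u$. For $y\in Y$ the density of $K'(y,\cdot)$ is at most a constant $C_Y$. By the Cauchy--Schwarz inequality,
\[
|Ph(u)|\le C_Y\int_0^1|h|+\sqrt\eps\,\big(P(1+V)^{2\kappa}(u)\big)^{1/2}\,\|h\|_{(\kappa)} .
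\]
By (i), the last term is at most $\rho\|h\|_{(\kappa)}$ when $\eps$ is small.
\end{proof}

\subsection{Proof of the main results}\label{sec:proofs}

We begin with the lower bounds, since they are used to show that $\lambda<1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By translation we may take $Q_0=0$.

(i) Assume $\lambda>0$ and fix $q\in(0,\lambda)$. Neither $Q^*$ nor $R^*$ is constant, since otherwise $\mathsf U$ and $\mathsf Y$ would be independent. For $J=[u_1,u_2]\subset(0,1)$ write $\Delta_Jh:=h(u_2)-h(u_1)$.

\emph{Step 1: monotonicity of $P_*$.} Consider the mean of a bounded function under a probability density proportional to $\phi(z-f)$. Its derivative in $z$ is the covariance of that function with $f$. Taking $f=Q^*$ and then $f=R^*$ shows that $P_*$ maps bounded non-decreasing functions to non-decreasing functions. The covariance of two non-constant non-decreasing functions under a positive density is strictly positive. Hence
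\[
P_*1_{(v,1)}=\ell_v\circ Q^*,
\]
where $\ell_v'(z)$ is positive and, by dominated convergence, continuous in $(v,z)\in(0,1)\times\RR$.

\emph{Step 2: a slowly decaying increment.} Let $\mathcal C$ consist of the functions $\chi\circ Q^*$, where $\chi$ is $C^1$ and $\chi'\ge0$ has compact support. We claim that $q^{-n}\Delta_JP_*^ng$ is unbounded in $n$ for some $g\in\mathcal C$ and some $J$.

Suppose not. Let $g\in\mathcal C$, and let $\psi$ be bounded and compactly supported with $\int\psi\,dm=0$. Since $P_*^ng$ is monotone, $\langle\psi,P_*^ng\rangle_{L^2(m)}=O(q^n)$. These numbers are the moments of a finite signed spectral measure on $[0,1]$. Its Cauchy transform extends analytically to $\{|z|>q\}$, so the measure vanishes on $(q,1]$. Thus $\langle\psi,\Pi g\rangle=0$, where $\Pi$ is the spectral projection of $P_*$ on $(q,1]$. The functions $\psi$ are dense among centred functions. The span of $\mathcal C$ is dense among square-integrable functions of $Q^*$, and these include the range of $P_*$, hence that of $\Pi$. So the range of $\Pi$ consists of constants, which contradicts $q<\lambda$.

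Fix such $g$ and $J$. As $g$ is not constant, we may enlarge $J$ so that $\Delta_Jg>0$. By Step 1 there is $\delta>0$ with $\delta g\preceq P_*1_{(v,1)}$ for all $v\in J$. Let $\mathcal H$ be the set of functions $h=\int_{[u_1,u_2)}1_{(v,1)}\,\omega(dv)$ with $\omega$ a finite positive measure. For $h\in\mathcal H$ we have $\|h\|_\infty=\Delta_Jh$ and
\begin{equation}\label{eq:linlower}
\Delta_JP_*^jh\ge a_j\,\Delta_Jh,\qquad a_j:=\delta\,\Delta_JP_*^{j-1}g .
\end{equation}
Here $a_1>0$, and we can fix $n$ with $a_n\ge2q^n$.

\emph{Step 3: return to the iteration.} By Lemmas~\ref{lem:basic}(iii) and \ref{lem:kernel}, $Q^*-\G^j(Q^*-h)$ is obtained by applying a product of $j$ kernels to $h$. As $\|h\|_\infty\to0$, this product converges to $P_*^j$ in total variation at each point. So \eqref{eq:linlower} provides $\eps>0$ such that
\begin{equation}\label{eq:nonlinlower}
\Delta_J\big(Q^*-\G^j(Q^*-h)\big)\ge\tfrac12a_j\,\Delta_Jh,\qquad j\in\{1,n\},
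\end{equation}
for all $h\in\mathcal H$ with $\Delta_Jh\le\eps$ and $Q^*-h\in\QF$.

Since $Q_0\preceq Q^*$, Lemma~\ref{lem:disp} shows that $h_k:=Q^*-Q_k$ is non-decreasing. Put $b_k:=\min(\Delta_Jh_k,\eps)$. Taking for $\omega$ a multiple of $dh_k$ on $[u_1,u_2)$, we find $h\in\mathcal H$ with $h\preceq h_k$ and $\Delta_Jh=b_k$. Then $Q_k\preceq Q^*-h$, so $Q^*-h\in\QF$, and Lemma~\ref{lem:disp} gives
\[
Q^*-\G^j(Q^*-h)\preceq h_{k+j} .
\]
We have $b_0>0$ because $\Delta_Jg>0$. By \eqref{eq:nonlinlower}, all $b_k$ are positive and $b_{k+n}\ge q^nb_k$. Finally, since $h_k$ is monotone,
\[
\W_1(\A^kF,\mathcal L^*)=\inf_c\int_0^1|h_k-c|\ge\min(u_1,1-u_2)\,b_k .
\]
As $q<\lambda$ was arbitrary, (i) follows.

(ii) By Lemma~\ref{lem:slope}, $Q_k$ has a slope $s_k$ at the given end, with $s_0=0$ and
\[
s_{k+1}^2-s_k^2=(1-\xi)\,\theta^{k+1}.
\]
If \eqref{eq:main} holds with $q<1$, then $|s_{k+1}-s_k|\le2Cq^k$. So $(s_k)$ is bounded and $\theta^k=O(q^k)$.

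(iii) Let $\mu$ be Student's distribution with three degrees of freedom. Let $X:=Q_\mu(U)$, and let $\nu$ be the law of $X+N$. The pair satisfies (A1). Both densities are asymptotic to the same multiple of $|x|^{-4}$, so both ends are regular with $\xi=\frac13$ and $\theta=1$. The function $Q^*=Q_\mu$ is a fixed point with $R^*(y)=y$, and $(\mathsf U,\mathsf Y)$ has the law of $(U,X+N)$. As $x\to\infty$, the variance of $1_{\{X>x\}}$ is of exact order $x^{-3}$, whereas
\[
\EE\Var(1_{\{X>x\}}\mid X+N)\le\EE\big(1_{\{X>x\}}-1_{\{X+N>x\}}\big)^2\le\PP(|X-x|\le|N|)=O(x^{-4}).
\]
Hence $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Uniqueness up to translation is Lemma~\ref{lem:basic}(iv).

\emph{Step 1: convergence up to translation.} Fix $\vartheta\in(\bar\theta,1)$, take $\eta$ from Proposition~\ref{prop:drift}, and take an $\eta$-window from Lemma~\ref{lem:window}. For large $k$, Lemma~\ref{lem:kernel}(i) gives
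\[
Q_{k+2}-Q_{k+1}=P[\tilde Q_k,\tilde Q_{k+1}]\,(Q_{k+1}-Q_k).
\]
By Proposition~\ref{prop:drift}(i),(ii) and Lemma~\ref{lem:harris}, $[Q_{k+1}-Q_k]=O(q_0^k)$ for some $q_0<1$. Since $V(\frac12)=0$,
\[
\|\tilde Q_{k+1}-\tilde Q_k\|_{(1)}\le2\,[Q_{k+1}-Q_k].
\]
Hence there is $Q^\infty$ in the window with $\|\tilde Q_k-Q^\infty\|_{(1)}=O(q_0^k)$.

By Lemma~\ref{lem:kernel}(i) and the drift bound, $\G$ is $\|\cdot\|_{(1)}$-Lipschitz on the window. Letting $k\to\infty$ in $\G\tilde Q_k=\tilde Q_{k+1}+c_k$ gives $\G Q^\infty=Q^\infty+c$ for some constant $c$. The integrals of $S_{Q^\infty}(Q^\infty+c)$ and $S_{Q^\infty}(Q^\infty)$ over $(0,1)$ are the means of $\mu$ and $\nu$, which agree. So $c=0$, and $Q^\infty$ is a fixed point.

By Lemma~\ref{lem:window}, $Q^\infty$ lies in an $\eta$-window for every $\eta>0$. This proves (iii) for $Q^\infty$ and its translates. Applying this step to a point mass and comparing with Theorem~\ref{thm:sharp}(i) shows that $\lambda<1$.

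\emph{Step 2: the rate.} Fix $\kappa\ge1$ and $q$ with $\max(\lambda,\bar\theta^\kappa)<q<1$. Choose $\vartheta>\bar\theta$ and $\rho$ with $\vartheta^\kappa<\rho<q$, and a window for this $\vartheta$ as in Step 1. Put
\[
h_k:=Q_k-Q^\infty,\qquad P_k:=P[Q^\infty,\tilde Q_k],
\]
so that $h_{k+1}=P_kh_k$ for large $k$. We need two estimates.

First, $(1+V)^\kappa$ is integrable and the density of $m$ is locally bounded below. So $\int_0^1|h|\le\delta\|h\|_{(\kappa)}+C_\delta\|h\|_{L^2(m)}$ for every $\delta>0$. Proposition~\ref{prop:drift}(iii), used with a slightly smaller $\rho$, then gives
\begin{equation}\label{eq:LY}
\|P_kh\|_{(\kappa)}\le\rho\|h\|_{(\kappa)}+C_1\|h\|_{L^2(m)} .
\end{equation}

Second, let $\delta_k(u)\le2$ be the total variation norm of $(P_k-P_*)(u,\cdot)$. It tends to zero by Lemma~\ref{lem:kernel}(ii). The Cauchy--Schwarz inequality and the drift bound with exponent $2\kappa$ give
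\[
|(P_k-P_*)h|\le C\,\delta_k^{1/2}\,(1+V)^\kappa\,\|h\|_{(\kappa)} .
\]
The density of $m$ is at most $C\bar u^{-\beta}$, so $(1+V)^\kappa\in L^2(m)$. By dominated convergence there are $\eps_k\to0$ with
\begin{equation}\label{eq:weak}
\|(P_k-P_*)h\|_{L^2(m)}\le\eps_k\|h\|_{(\kappa)} .
\end{equation}

Now set
\[
d_k:=\int h_k\,dm,\qquad x_k:=\|h_k-d_k\|_{(\kappa)},\qquad y_k:=\|h_k-d_k\|_{L^2(m)} .
\]
Apply \eqref{eq:LY} and \eqref{eq:weak} to $h_k-d_k$. As $P_*$ preserves $m$ and has norm $\lambda$ on centred functions,
\[
|d_{k+1}-d_k|\le\eps_kx_k,\qquad y_{k+1}\le\lambda y_k+\eps_kx_k,\qquad x_{k+1}\le(\rho+\eps_k)x_k+C_1y_k .
\]
With $A:=C_1/(q-\lambda)$ it follows that, for large $k$,
\[
x_{k+1}+Ay_{k+1}\le\big(\rho+(1+A)\eps_k\big)x_k+qAy_k\le q\,(x_k+Ay_k).
\]
Thus $x_k=O(q^k)$, and $d_k$ converges to some $d$ with $d_k-d=O(q^k)$. The fixed point $Q^*:=Q^\infty+d$ does not depend on $\kappa$ or $q$, and
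\begin{equation}\label{eq:rate}
\|Q_k-Q^*\|_{(\kappa)}=O(q^k)\qquad\text{for all }\kappa\ge1,\ q>\max(\lambda,\bar\theta^\kappa).
\end{equation}

\emph{Step 3: conclusion.} Part (i) is \eqref{eq:rate} with $\kappa=1$, since the norm is finite for every $k\ge1$ by Lemma~\ref{lem:window}. For (ii), choose $\kappa$ with $\bar\theta^\kappa<q$. As $(1+V)^\kappa\in L^r(0,1)$, the bound on $\W_r$ follows from \eqref{eq:rate}.

The law $\mu_k$ has quantile function $S_{Q_k}\circ Q_k$, and $Q_\mu=S_{Q_k}\circ Q_{k+1}$. We have
\[
|S_{Q_k}(Q_k(u))-Q_\mu(u)|\le C\bar u^{-\beta}\,|Q_{k+1}(u)-Q_k(u)| .
\]
Where $|Q_{k+1}-Q_k|\le1$, this is the bound on $S'_{Q_k}$ in Lemma~\ref{lem:basic}(ii). Elsewhere it holds because both terms on the left are $O(\bar u^{-\beta})$, by the same lemma applied to $Q_k$ and to $Q^*$. Integrating and using \eqref{eq:rate} gives $\W_1(\mu_k,\mu)=O(q^k)$.
\end{proof}

\section{Computational aspects and examples}\label{sec:examples}

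Under Assumption~\ref{ass}, and if $\lambda>0$, the iteration started from a point mass reaches $\W_r$-accuracy $\eps$ after $(1+o(1))\log\eps/\log\lambda$ steps as $\eps\to0$. Condition (A2) can be read off from the marginals.

\begin{example}[Bachelier and Black--Scholes marginals]
Let $\mu$ and $\nu$ be the marginals at times $0<t_1<t_2$ of a Brownian motion, or of a driftless geometric Brownian motion. Both ends are regular with $\xi=0$ and $\theta=t_1/t_2$. The model is itself of the form \eqref{eq:bass}, with $Q^*=s\Phi^{-1}$ and $s^2=t_1/(t_2-t_1)$. The pair $(Q^*(\mathsf U),R^*(\mathsf Y))$ has density proportional to $\phi(a/s)\phi(a-b)e^{cb}$ for a constant $c$. It is Gaussian, so its maximal correlation is its ordinary correlation, and
\[
\lambda=\frac{s^2}{1+s^2}=\frac{t_1}{t_2} .
\]
Calibration therefore slows down as consecutive maturities approach each other. Theorem~\ref{thm:conv} applies equally to every irreducible pair with the same tail behaviour, and the tails of its fixed point have the same slope $s$.
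\end{example}

\begin{example}[Power tails]
Let $(\mu,\nu)$ be an irreducible pair on $(0,\infty)$. Suppose that each $\rho\in\{\mu,\nu\}$ has a density of the form $y^{-1-p_\rho+o(1)}$ as $y\to\infty$ and $y^{-1+r_\rho+o(1)}$ as $y\to0$. Such tails are the ones associated with implied variances that grow linearly in log-strike \cite{Lee}. The indices are
\[
(\xi,\theta)=(1/p_\nu,\ p_\nu/p_\mu)\ \text{ at infinity},\qquad(\xi,\theta)=(-1/r_\nu,\ r_\nu/r_\mu)\ \text{ at zero}.
\]
So Assumption~\ref{ass} holds when $p_\mu>p_\nu>1$ and $r_\mu>r_\nu>0$, that is, when the critical moments decrease strictly from one maturity to the next. Although the marginals are heavy-tailed, the fixed point has Gaussian tails, with
\[
s_+^2=\frac{p_\nu-1}{p_\mu-p_\nu},\qquad s_-^2=\frac{r_\nu+1}{r_\mu-r_\nu} .
\]
\end{example}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:laplace}
Let $\zeta$ be a non-decreasing function on an interval that satisfies \eqref{eq:cells} with some index $\xi\in\RR$. Let $\sigma\ge0$ with $\sigma^2>\xi$. For every $\eps>0$ there is $\eta>0$ with the following property. For all $M\ge0$ and $\kappa\ge1$ there is $C$ such that
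\[
\|\zeta^+\|_{L^\kappa(\pi_z)}\le\Big(\frac\sigma{\sigma^2-\xi}+\eps\Big)z^++C\qquad\text{for all }z\in\RR .
\]
Here $\pi_z$ is the probability measure with density proportional to $\phi(z-f)$, and $f$ is any non-decreasing function for which these densities are integrable and $|f-\sigma\zeta|\le\eta\zeta+M$ on $\{\zeta\ge0\}$.
\end{lemma}

\begin{proof}
For $z\le0$ the density $d\pi_z/d\pi_0$ is non-increasing, so $\|\zeta^+\|_{L^\kappa(\pi_z)}\le\|\zeta^+\|_{L^\kappa(\pi_0)}$. We may therefore assume $z\ge0$. Put $D:=\sigma^2-\xi$, $a:=\sigma/D$ and $w_n:=\int_{\{n\le\zeta<n+1\}}\phi(z-f)$. On the $n$-th cell, $|f-\sigma n|\le\eta n+C$. Moreover
\[
\xi n^2-(z-\sigma n)^2=-D(n-az)^2+\xi z^2/D .
\]
Given $\delta>0$, we can thus choose $\eta$ and $n_0$, independently of $M$, such that for all $n\ge n_0$
\[
\big|2\log w_n+D(n-az)^2-\xi z^2/D\big|\le\delta(n^2+z^2)+C .
\]

Let $n_1:=\max(n_0,\lceil az\rceil)$, so that $|n_1-az|\le n_0+1$. For $n\ge(a+\eps)z+n_0+1$ we have $n_1\le n$, $z\le n/\eps$ and $n-az\ge\eps n/(a+\eps)$. Therefore
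\[
2\log\frac{w_n}{w_{n_1}}\le-\Big(\frac{D\eps^2}{(a+\eps)^2}-2\delta(1+\eps^{-2})\Big)n^2+C .
\]
Choose $\delta$ so that the bracket is positive. Then $\pi_z(n\le\zeta<n+1)\le Ce^{-cn^2}$ for these $n$ and some $c>0$. On the remaining set, $\zeta\le(a+\eps)z+n_0+2$. The claim follows.
\end{proof}

The last lemma is the contraction estimate of Hairer and Mattingly \cite{HM}. We recall their proof to show that it applies to a sequence of different kernels.

\begin{lemma}\label{lem:harris}
Let $\vartheta\in(0,1)$, $C_0>0$, $\delta\in(0,1]$, and let $\pi$ be a probability measure. Suppose that the Markov kernels $P_1,P_2,\dots$ satisfy $P_kV\le\vartheta V+C_0$, and $P_k(u,\cdot)\ge\delta\pi$ whenever $V(u)\le L:=4C_0/(1-\vartheta)$. Then there are $C$ and $q_0<1$ such that $[P_k\cdots P_1h]\le Cq_0^k\,[h]$.
\end{lemma}

\begin{proof}
Let $\eps:=\delta/(2C_0)$ and
\[
\operatorname{Lip}(h):=\sup_{u,u'}\frac{|h(u)-h(u')|}{2+\eps V(u)+\eps V(u')} .
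\]
If $\operatorname{Lip}(h)\le1$, then subtracting the constant $\sup(h-1-\eps V)$ makes $|h|\le1+\eps V$. In particular, $\operatorname{Lip}$ and $[\,\cdot\,]$ are equivalent seminorms. For such $h$, and $\Sigma:=V(u)+V(u')$, the two hypotheses give
\[
|P_kh(u)-P_kh(u')|\le2-2\delta1_{\{\Sigma\le L\}}+\eps(\vartheta\Sigma+2C_0)\le
\begin{cases}2-\delta+\eps\vartheta\Sigma&\text{if }\Sigma\le L,\\ 2+\eps\frac{1+\vartheta}2\Sigma&\text{if }\Sigma>L .\end{cases}
\]
Both bounds are at most $q_0(2+\eps\Sigma)$ for some $q_0<1$ depending only on $\vartheta$, $C_0$ and $\delta$. Thus $\operatorname{Lip}(P_kh)\le q_0\operatorname{Lip}(h)$.
\end{proof}

\end{document}
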